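\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newenvironment{prf}[1][Proof]{\par\medskip\noindent\emph{#1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\DDD}{\hfill$\Diamond$}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{^{(N)}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prb}{\mathrm P}
\newcommand{\Ex}{\mathrm E}

\title{Hydrodynamic limit of general self-organizing rules\\ and their search costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}ABSTRACT\end{center}

We extend the hydrodynamic limit of the move-to-front rule to lists in which a requested item may be reinserted anywhere, by a rule which is continuous in the type of the item and of bounded variation in its position. Apart from position independent jumps to the top, the rates must have convergent finite means. The limit is the unique solution of a non-local Burgers type system with a mixing condition, in two cases: the position dependent part of the rule satisfies a tail condition, or the total rates are position independent and every jump reaches the top or advances by at least a fixed fraction of the list. The integral test in the tail condition is sharp. We apply the limit to search costs. For two levels of popularity and monotone, strictly forward rules, shorter jumps give a stochastically smaller stationary search cost in the limit.

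\section{Introduction.}

A {\it self-organizing list} is a row of $N$ items which is rearranged whenever one of them is requested. The requested item is taken out and put back at a place prescribed by a rule, and the items it passes shift by one. Its position before the move is the {\it search cost}. The {\it move-to-front} (MTF) rule puts it back at the top. More cautious rules advance it by a given number of places \cite{Rivest}, by a given proportion of its distance from the top \cite{ST}, or to the head of the next segment of the list, as in the cache policy LRU$(\mathbf m)$ \cite{GV}. See \cite{HeHi} for a survey.

K.~Hattori and T.~Hattori \cite{HH1}, \cite[Theorem 2]{HH3} let the items jump to the top at independent Poisson times, and proved that the joint empirical distribution of jump rate and scaled position has a deterministic limit $\mu_t$ as $N\to\infty$. This {\it hydrodynamic limit} solves a system of Burgers type equations \cite{HH2}, and it gives the limit law of the search cost \cite{HH3}. Related limit laws for MTF are due to Fagin \cite{Fagin}, Barrera and Fontbona \cite{BF}, and Borga, Chatterjee and Diaconis \cite{BCD}.

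The theorem has been extended to time dependent rates \cite{HHHNTK}, to tagged particles \cite{Nagahata}, and to rates depending on both position and time \cite{HK,Hattori}. The last of these papers treats $C^1$ rates with finite mean and uniformly bounded spatial derivatives. In all of them every jump goes to the top, so that the items which have jumped stand in the order of their last jump times. For other rules, the closest result known to us is that of Gast and Van Houdt \cite{GV}, who obtain deterministic limit equations for the transient hit probabilities of LRU$(\mathbf m)$.

In this paper we remove the restriction to jumps to the top. An item may jump forward or backward, to a random destination whose law depends on its type and position and may have atoms. Let $U(dw,y,t)$ be the mass of items of type $w$ ahead of $y$, let $F(dw,y,t)$ be the net rate at which they jump over $y$ towards the top, and let $v$ be the total mass of $F$. The limit equation is
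\[
\frac{\partial U}{\partial t}+v\,\frac{\partial U}{\partial y}=F .
\]
Theorem~\ref{t:HDL} proves the convergence for rules continuous in the type and of bounded variation in the position, under a first moment assumption and one of two conditions: (U1), on the tail of the position dependence, or (U2), on the length of the jumps. It contains the convergence theorem of \cite{HH3} and, as regards convergence in probability of the empirical distribution, the time independent case of \cite{HK,Hattori}.

Two phenomena appear which are absent for MTF. First, the velocity $v$ may jump from a negative to a positive value at a point where items are inserted. The equation alone then has more than one solution, and we identify the condition which selects the limit. Second, heavy tails may destroy the limit. Theorem~\ref{t:sharp} shows that if the integral test in (U1) fails, as it does for Pareto rates, there is a rule for which the exchange of two neighbours has a macroscopic effect in bounded time.

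As applications we obtain the limit law of the search cost at finite times and, for two classes of models, in the stationary state. The expectation that more cautious rules have smaller stationary cost goes back to Rivest \cite{Rivest}. Results of this kind for one distinguished item among equally popular ones are in \cite{KR,PT}, and Coester \cite{Coester} has shown that the transposition rule is nearly optimal. Theorem~\ref{t:compare} proves the comparison, in the limit and in the stochastic order, for monotone strictly forward rules and two levels of popularity in any proportion.

The use of $U$ and of characteristic curves comes from \cite{HH1,HH2}. Martingale estimates for ranking processes appear in \cite{Nagahata,HK}, and the norm in which we compare solutions appears in \cite{HK}. Since $v$ is discontinuous, we use characteristics in the sense of Filippov \cite{Filippov}, as is done in \cite{Dafermos,BJ}. The combination of a truncation with Osgood's criterion is in the spirit of Yudovich \cite{Yudovich}. We do not treat time dependent rates or the speed of convergence.

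The paper is arranged as follows. Section~\ref{s:2} defines the process and states the hydrodynamic limit. Section~\ref{s:3} proves uniqueness for the limit equation, and Section~\ref{s:4} proves convergence. Section~\ref{s:5} deals with search costs, and Section~\ref{s:6} with heavy tails.

\section{Stochastic ranking process with general jumps.}\label{s:2}

Let $\W$ be a Polish space, whose elements we call types. A rule consists of a continuous function $a:\W\to[0,\infty)$ and finite Borel measures $K_w(x,dz)$ on $[0,1]$, for $w\in\W$ and $x\in[0,1]$.

There are $N$ particles. Particle $i$ has type $w_i=w\N_i$ and position $X\N_i(t)$, and the positions form a permutation of $1,\dots,N$. Put $Y\N_i=X\N_i/N$. Particle $i$ is requested, with destination in $dz$, at rate
\[
a(w_i)\,\delta_0(dz)+K_{w_i}(Y\N_i(t),dz).
\]
It then jumps to position $\max\{1,\lceil Nz\rceil\}$, which may be its present position, and the other particles keep their relative order. We write the term $a\delta_0$ separately because it needs no moment condition. Set
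\[
\mu\N_t=\frac1N\sum_{i=1}^N\delta_{(w_i,Y\N_i(t))},\qquad
\lambda\N=\frac1N\sum_{i=1}^N\delta_{w_i}.
\]

Let $k_w(x,z)=K_w(x,[0,z])$ and $m(w)=\sup_xk_w(x,1)$. Throughout the paper we assume the following.
\begin{itemize}
\item[(K1)] Each $k_w$ is bounded, and $w\mapsto k_w$ is continuous in the supremum norm on $[0,1]^2$.
\item[(K2)] There is a continuous $g:\W\to(0,\infty)$ such that, for all $z$ and all $x_0<\dots<x_n$,
\[
\sum_{j=1}^n\ \sup_{w\in\W}\frac{|k_w(x_j,z)-k_w(x_{j-1},z)|}{g(w)}\le1 .
\]
\end{itemize}
Thus $g$ measures only the dependence on the starting point. The initial configurations are deterministic, and our assumption on them is
\begin{equation}\label{e:init}
\mu\N_0\to\mu_0\ \text{ weakly},\qquad \int m\,d\lambda\N\to\int m\,d\lambda<\infty,
\end{equation}
where $\lambda$ is the first marginal of $\mu_0$. Here and below $N$ may run through a subsequence. For uniqueness we need one of two further conditions.
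\begin{itemize}
\item[(U1)] $g\in L^p(\lambda)$ for some $p>1$, and, with $\log(1/0)=\infty$,
\begin{equation}\label{e:test}
\int_1^\infty\log\frac1{\lambda(g>M)}\,\frac{dM}{M^2}=\infty .
\end{equation}
\item[(U2)] $a=0$, and there is $\delta>0$ such that, for all $w$ and $x$, the measure $K_w(x,\cdot)$ has mass $m(w)$ and is carried by $[0,(x-\delta)_+]$.
\end{itemize}
Condition (U1) holds if $g$ is bounded or has an exponential moment. Here are some examples.

\begin{enumerate}
\item The model of \cite{HH3} is $\W=[0,\infty)$, $a(w)=w$, $K=0$. Then \eqref{e:init} is just weak convergence, and (U1) holds with $g$ constant.
\item For MTF with position dependent rates, let $\W$ be the non-negative $C$-Lipschitz functions on $[0,1]$, with $a(w)=\min w$ and $K_w(x,\cdot)=(w(x)-a(w))\delta_0$. Then $m\le C$ and we can take $g=C$. The convention of \cite{HK,Hattori}, where rates are evaluated at $(X\N_i-1)/N$, changes each type by at most $C/N$.
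\item Let $\W=[0,\infty)$, $a=0$ and $K_w(x,\cdot)=w\kappa$, for any probability measure $\kappa$. Then (U1) holds with $g$ an arbitrarily small constant.
\item Let $\W\subset[0,\infty)$ be closed, $\sigma:[0,1]\to[0,1]$ non-decreasing, and
\begin{equation}\label{e:sigma}
a=0,\qquad K_w(x,\cdot)=w\,\delta_{\sigma(x)}.
\end{equation}
We can take $g(w)=1+w$. Condition (U2) holds for the move-ahead rule $\sigma(x)=(x-\delta)_+$. It also holds when $\sigma=c_{j-2}$ on $(c_{j-1},c_j]$, with $0=c_{-1}=c_0<\dots<c_l=1$, which is LRU$(\mathbf m)$ up to rounding. So every $\lambda$ with finite mean is allowed for these two rules. The rule $\sigma(x)=cx$ of \cite{ST} is covered under (U1).
\end{enumerate}

We now describe the limit. For a finite signed measure $\nu$ on $\W$, write $\nu(\varphi)=\int\varphi\,d\nu$, and let $\|\nu\|$ be its total variation. For a probability measure $\mu$ on $\W\times[0,1]$ define measures on $\W$ by
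\begin{align*}
U(dw,y)&=\mu(dw\times[0,y]),\qquad A(dw,y)=a(w)\,\mu(dw\times(y,1]),\\
F^+(dw,y)&=A(dw,y)+\int_{x>y}k_w(x,y)\,\mu(dw,dx),\\
F^-(dw,y)&=\int_{x\le y}\bigl(k_w(x,1)-k_w(x,y)\bigr)\,\mu(dw,dx).
\end{align*}
The measures $F^+$ and $F^-$ are the rates of forward and backward jumps over $y$. Let $b^\pm(y)$ be their total masses, and put $F=F^+-F^-$ and $v=b^+-b^-$. We add an argument $t$ when $\mu=\mu_t$, and a superscript $(N)$ when $\mu=\mu\N_t$.

Let $\M$ be the set of $\mu$ whose marginals are $\lambda$ and Lebesgue measure. It is complete and bounded in the metric
\[
\Delta(\mu,\tilde\mu)=\sup_y\|U(y)-\tilde U(y)\|,
\]
and convergence in $\Delta$ implies weak convergence. Let $\mu\in\M$, and suppose that $m$ is integrable and $A(y)$ is finite for $y>0$. By dominated convergence, $F^\pm$ are right continuous with left limits on $(0,1)$, and
\begin{equation}\label{e:jump}
F(dw,y)-F(dw,y-)=\int_xK_w(x,\{y\})\,\mu(dw,dx)\ge0 .
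\end{equation}
For $0\le\theta\le1$ put $F_\theta(y)=(1-\theta)F(y-)+\theta F(y)$, and let $v_\theta(y)$ be its total mass.

Let $D=(0,1)\times(0,\infty)$. We call a family $\mu_t\in\M$, $t\ge0$, a {\it solution} if the following hold for every bounded Borel function $\varphi$ on $\W$.
\begin{itemize}
\item[(S1)] In total variation, $U$ is continuous on $[0,1]\times[0,\infty)$, and $A$ is finite and continuous on $D$.
\item[(S2)] $U(\varphi,\cdot,\cdot)$ is locally Lipschitz on $D$, and almost everywhere
\begin{equation}\label{e:PDE}
\frac{\partial U}{\partial t}(\varphi,y,t)+v(y,t)\frac{\partial U}{\partial y}(\varphi,y,t)=F(\varphi,y,t).
\end{equation}
\item[(S3)] At each $(y,t)\in D$ with $v(y-,t)<0<v(y,t)$, the derivative $\partial_tU(\varphi,y,t)$ exists and equals $F_\theta(\varphi,y,t)$, where $\theta$ is determined by $v_\theta(y,t)=0$.
\end{itemize}
We call (S3) the {\it mixing condition}. It concerns points from which the list flows out in both directions, and says that the same proportion $\theta$ of each type landing there is carried towards the top. It is void if no jump goes backward.

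\begin{thm}\label{t:HDL}
Assume {\rm(K1)}, {\rm(K2)}, \eqref{e:init}, and {\rm(U1)} or {\rm(U2)}. Then for every $T>0$ and every bounded continuous $f:\W\times[0,1]\to\mathbb R$,
\[
\lim_{N\to\infty}\ \sup_{0\le t\le T}\left|\frac1N\sum_{i=1}^Nf(w_i,Y\N_i(t))-\int f\,d\mu_t\right|=0\quad\text{in probability},
\]
where $\mu_t$ is the solution with initial value $\mu_0$.\DDD
\end{thm}

The next theorem says that this solution is well defined. Put
\[
\alpha(w)=a(w)+k_w(0,1),\qquad \alpha_0=\inf_w\alpha(w),
\]
\[
\Theta(M)=\int_{g>M}g\,d\lambda,\qquad \omega(r)=\inf_{M>0}\bigl(Mr+\Theta(M)\bigr).
\]

\begin{thm}\label{t:PDE}
Assume {\rm(K1)}, {\rm(K2)}, $\int m\,d\lambda<\infty$, and {\rm(U1)} or {\rm(U2)}. Each $\mu_0\in\M$ is the initial value of exactly one solution. Under {\rm(U1)}, the distance $\Delta(t)=\Delta(\mu_t,\tilde\mu_t)$ between two solutions satisfies
\begin{equation}\label{e:stab}
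\Delta(t)\le e^{-\alpha_0t}\Delta(0)+8\int_0^te^{-\alpha_0(t-s)}\omega(\Delta(s))\,ds .
\end{equation}
In particular, $\Delta(t)\le e^{(8\sup g-\alpha_0)t}\Delta(0)$ if $g$ is bounded.\DDD
\end{thm}

In Example 1, $F=w(\lambda-U)$, and \eqref{e:PDE} is the Burgers type system of \cite{HH2,HH3} for $\lambda-U$.

The mixing condition cannot be omitted. Take two types, red and blue, in equal proportions, with $a=0$, $K_w(x,\cdot)=\delta_{1/2}$ and $\mu_0=\lambda\otimes dy$. For the red mass $u(y,t)$ in $[0,y]$, \eqref{e:PDE} reads
\[
\partial_tu-y\,\partial_yu=-u\quad(y<\tfrac12),\qquad
\partial_tu+(1-y)\,\partial_yu=\tfrac12-u\quad(y>\tfrac12).
\]
The solution is $u=y/2$. But (S1) and (S2) also hold for the profile which is all red on $(e^{-t}/2,1/2)$, all blue on $(1/2,1-e^{-t}/2)$, and evenly mixed elsewhere.

\section{Characteristic curves and uniqueness.}\label{s:3}

This section proves Theorem~\ref{t:PDE}, except for existence, which is obtained in Section~\ref{s:4}.

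\subsection{Dependence of the fluxes on the profile.}

\begin{lem}\label{l:BV}
Let $\mu,\tilde\mu\in\M$, and let $f$ be measurable with $|f(w,x)|\le c(w)$, where $c\in L^1(\lambda)$. Suppose that $B\subset\W$ is Borel and that $\sum_j\sup_{w\in B}|f(w,x_j)-f(w,x_{j-1})|\le V$ for all $x_0<\dots<x_n$. Then
\[
\Bigl\|\int_xf(w,x)\,(\mu-\tilde\mu)(dw,dx)\Bigr\|\le V\Delta(\mu,\tilde\mu)+2\int_{B^c}c\,d\lambda .
\]
\DDD
\end{lem}

\begin{prf}
The last term bounds the part on $B^c$. On $B$, replace $f(w,x)$ by $f(w,\lceil nx\rceil/n)$. Since $U-\tilde U$ vanishes at $0$ and $1$, summation by parts gives the bound $V\Delta(\mu,\tilde\mu)$. As $n\to\infty$ these step functions converge to $f$ on $B$, outside a countable set of $x$. This set is null for $\mu$ and $\tilde\mu$, and dominated convergence applies.
\end{prf}

Apply the lemma to the integrands of $F^+-A$ and $F^-$, with $c=m$, $B=\{m+g\le M\}$ and $V=3M$. As $M$ is arbitrary, these measures are continuous in $\mu\in\M$, uniformly in $y$. Hence (S1) implies that
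\begin{equation}\label{e:cont}
\text{$F^\pm$ are locally bounded on $D$ and continuous in $t$, locally uniformly in $y$.}
\end{equation}
The same then holds for their left limits in $y$.

For two solutions we have, at each time,
\begin{equation}\label{e:split}
F(y)-\tilde F(y)=-\alpha\,\bigl(U(y)-\tilde U(y)\bigr)+E(y),\qquad E(y)=\int_xf_y(w,x)\,(\mu-\tilde\mu)(dw,dx),
\end{equation}
where
\[
f_y(w,x)=k_w(x,y)-k_w(0,y)-\one_{x\le y}\bigl(k_w(x,1)-k_w(0,1)\bigr).
\]
Under (U1), Lemma~\ref{l:BV} with $c=2g$, $B=\{g\le M\}$ and $V=3M$ gives
\begin{equation}\label{e:E}
\sup_y\|E(y)\|\le4\,\omega(\Delta(\mu,\tilde\mu)).
\end{equation}

\subsection{The equation along an arbitrary curve.}

We shall follow one solution along the characteristics of another. The next lemma permits this although $v$ is discontinuous.

\begin{lem}\label{l:curve}
Let $\mu_t$ be a solution. On a compact interval of positive times, let $X(s)\in(0,1)$ be Lipschitz and $\theta(s)\in[0,1]$ measurable. Let $0\le\varphi\le1$ be Borel. Then for almost every $s$,
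\[
\frac d{ds}U(\varphi,X(s),s)-F_{\theta(s)}(\varphi,X(s),s)
\]
lies between $0$ and $\dot X(s)-v_{\theta(s)}(X(s),s)$.\DDD
\end{lem}

\begin{prf}
Put $u(s)=U(\varphi,X(s),s)$, and omit the arguments $(X(s),s)$. It is enough to prove that almost everywhere
\begin{equation}\label{e:upper}
u'\le F_\theta(\varphi)+(\dot X-v_\theta)_+\qquad\text{for all }\theta\in[0,1].
\end{equation}
Indeed $U(1,y,t)=y$, so \eqref{e:upper} for $1-\varphi$ is the corresponding lower bound.

By the theorems of Rademacher and Fubini, for almost every small $c$ the function $U(\varphi)$ is differentiable and satisfies \eqref{e:PDE} at $(X(s)+c,s)$ for almost every $s$. Since $0\le\partial_yU(\varphi)\le1$,
\[
\frac d{ds}U(\varphi,X+c,s)\le F(\varphi,X+c,s)+\bigl(\dot X-v(X+c,s)\bigr)_+ .
\]
Integrate over any time interval, and let $c\uparrow0$ or $c\downarrow0$. This proves \eqref{e:upper} for $\theta=0$ and $\theta=1$.

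By \eqref{e:jump}, $0\le F_1(\varphi)-F_0(\varphi)\le v_1-v_0$. If $\dot X\le v_0$, then $u'\le F_0(\varphi)\le F_\theta(\varphi)$. If $\dot X\ge v_1$, then
\[
u'\le F_1(\varphi)+\dot X-v_1\le F_\theta(\varphi)+\dot X-v_\theta .
\]

There remains the case $v_0<\dot X<v_1$. The set of $y$ at which $v(\cdot,s)$ jumps for some $s$ is countable, because by \eqref{e:cont} rational $s$ suffice. A level set of $X$ has at most countably many isolated points. So, outside a null set, $X$ and $u$ are differentiable at $s$, and $s$ is not isolated in its level set. Then $\dot X(s)=0$, and (S3) gives $u'=F_{\theta_*}(\varphi)$ with $v_{\theta_*}=0$. Therefore
\[
u'-F_\theta(\varphi)\le(\theta_*-\theta)_+(v_1-v_0)=(\dot X-v_\theta)_+ .
\]
\end{prf}

\subsection{Comparison of two solutions.}

We use the following existence theorem \cite[\S7]{Filippov}. Suppose that a set-valued map $V(y,s)$ on an open set is upper semicontinuous, with non-empty compact convex values. Then through each point there passes an absolutely continuous solution of $\dot X\in V(X,s)$, and it can be continued in either direction of time to the boundary of any compact neighbourhood of the point in that open set.

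\begin{prf}[Proof of uniqueness and of \eqref{e:stab}]
Let $\mu_t$ and $\tilde\mu_t$ be solutions. By \eqref{e:jump} and \eqref{e:cont}, the theorem just quoted applies to $V(y,s)=[\tilde v(y-,s),\tilde v(y,s)]$. Fix $t_1\ge0$, a point $(y,t)\in D$ with $t>t_1$, and a small $\eps>0$. We obtain a Lipschitz curve $X:[s_0,t]\to[\eps,1-\eps]$ and a measurable $\theta(s)$ with
\[
X(t)=y,\qquad \dot X(s)=\tilde v_{\theta(s)}(X(s),s)\quad\text{a.e.}
\]
Here either $s_0=t_1+\eps$, or $s_0>t_1+\eps$ and $X(s_0)\in\{\eps,1-\eps\}$. Put
\[
\xi(s)=U(X(s),s)-\tilde U(X(s),s).
\]
In the two cases we have, respectively, $\|\xi(s_0)\|\le\Delta(t_1+\eps)$ and $\|\xi(s_0)\|\le2\eps$. The signed measure $\xi(s)$ has total mass zero, and $|\xi(s)|\le\lambda$. By (S1) and the integrability of $m$, both $\xi$ and $\alpha\xi$ are continuous in total variation.

Let $\eta$ be a continuous function which bounds $\|E(X(s),s)\|$ and $\|E(X(s)-,s)\|$. Define $E_\theta$ by interpolation, like $F_\theta$. Apply Lemma~\ref{l:curve} to both solutions, with indicator functions as $\varphi$, and use \eqref{e:split}. We get
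\[
\xi(s+h)=\xi(s)+\int_s^{s+h}(-\alpha\xi+E_\theta)\,dr+\zeta,
\]
where the signed measure $\zeta$ satisfies, for every Borel set $B$,
\[
-\int_s^{s+h}(v_\theta-\tilde v_\theta)_+\,dr\le\zeta(B)\le\int_s^{s+h}(\tilde v_\theta-v_\theta)_+\,dr .
\]
Thus $\|\zeta\|\le\int_s^{s+h}|v_\theta-\tilde v_\theta|\,dr$. Since $\xi$ has total mass zero, \eqref{e:split} also gives
\[
|v_\theta-\tilde v_\theta|\le\|(\alpha-\alpha_0)\xi\|+\eta=\|\alpha\xi\|-\alpha_0\|\xi\|+\eta .
\]
On the other hand, as $h\downarrow0$,
\[
\|(1-h\alpha)\xi\|=\|\xi\|-h\|\alpha\xi\|+2\int(h\alpha-1)_+\,d|\xi|=\|\xi\|-h\|\alpha\xi\|+o(h).
\]
The two terms $\|\alpha\xi\|$ cancel, which is why no bound on $\alpha$ is needed. The upper right derivative of the continuous function $\|\xi(s)\|$ is therefore at most $-\alpha_0\|\xi(s)\|+2\eta(s)$ at every $s$, and
\begin{equation}\label{e:along}
\|U(y,t)-\tilde U(y,t)\|\le e^{-\alpha_0(t-s_0)}\|\xi(s_0)\|+2\int_{s_0}^te^{-\alpha_0(t-s)}\eta(s)\,ds .
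\end{equation}

Assume (U1). The function $\omega$ is non-decreasing and continuous, with $\omega(0)=0$. By \eqref{e:E} we may take $\eta(s)=4\omega(\Delta(s))$. With $t_1=0$ and $\eps\to0$, \eqref{e:along} gives \eqref{e:stab}. If $g$ is bounded, then $\omega(r)\le r\sup g$, and Gronwall's inequality gives the last assertion of the theorem.

Put $M(r)=\inf\{M\ge1:\Theta(M)\le r\}$. As $\Theta$ is right continuous, $\omega(r)\le2rM(r)$. Hence
\[
2\int_0^1\frac{dr}{\omega(r)}\ge\int_0^1\frac{dr}r\int_{M(r)}^\infty\frac{dM}{M^2}
=\int_1^\infty\Bigl(\log\frac1{\Theta(M)}\Bigr)_+\frac{dM}{M^2}.
\]
The right hand side is infinite by \eqref{e:test}, because $\Theta(M)\le\|g\|_{L^p}\,\lambda(g>M)^{1-1/p}$. If $\Delta(0)=0$, then $\Delta(t)\le8\int_0^t\omega(\Delta(s))\,ds$, and Osgood's lemma gives $\Delta\equiv0$.

Now assume (U2). Then $0\le\tilde v\le\int m\,d\lambda$, and $f_y(w,x)=0$ for $x\le y+\delta$. Choose $\tau>0$ with $\tau\int m\,d\lambda\le\delta/2$. Suppose that $\mu_{t_1}=\tilde\mu_{t_1}$, and that $U=\tilde U$ on $[c,1]\times[t_1,t_1+\tau]$. The latter is true for $c=1$. If $y\ge c-\delta/2$ and $t\le t_1+\tau$, the curve satisfies $X(s)\ge c-\delta$, so we may take $\eta=0$. Letting $\eps\to0$ in \eqref{e:along}, we see that $c$ can be replaced by $(c-\delta/2)_+$. After finitely many steps $U=\tilde U$ on $[0,1]\times[t_1,t_1+\tau]$. Taking $t_1=0,\tau,2\tau,\dots$ proves uniqueness.
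\end{prf}

\section{Convergence of the empirical distribution.}\label{s:4}

We show that, under (K1), (K2) and \eqref{e:init}, the processes $\mu\N$ are tight and every limit is almost surely a solution. The fluxes are integrals of discontinuous functions, and we begin with a lemma about these.

\begin{lem}\label{l:unif}
Let $\nu_N\to\nu\in\M$ weakly. Let $\mathcal F$ be a uniformly bounded family of functions $f(w,x)$. Suppose that the functions $f(\cdot,x)$, for $f\in\mathcal F$ and $x\in[0,1]$, are equicontinuous, and that for each $w$ the variation of $f(w,\cdot)$ is bounded uniformly in $f$. Then $\sup_{f\in\mathcal F}|\int f\,d(\nu_N-\nu)|\to0$.\DDD
\end{lem}

\begin{prf}
Take a compact subset of $\W$ which carries all but $\eps$ of each first marginal. A partition of unity gives finitely many points $w^j$ and continuous functions $\chi_j\ge0$, with $\sum_j\chi_j\le1$, such that $\sum_j\chi_j(w)f(w^j,x)$ is within $\eps$ of $f(w,x)$ on this set, for all $f$ and $x$. The measures $\int_w\chi_j\,\nu_N(dw,dx)$ on $[0,1]$ converge weakly to measures without atoms, so they converge uniformly on intervals. A monotone function is a mixture of indicators of intervals. The convergence is therefore uniform on functions with uniformly bounded supremum and variation. Let $\eps\to0$.
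\end{prf}

\subsection{Tightness and continuity.}

Give particle $i$ two independent Poisson clocks, of rates $a(w_i)$ and $m(w_i)$. When the first rings, the particle jumps to the top. When the second rings, it chooses a destination from the sub-probability measure $K_{w_i}(Y\N_i,\cdot)/m(w_i)$, and otherwise does nothing. Let $R\N(s,t)$ be the fraction of particles with a ring in $(s,t]$. By independence,
\[
R\N(s,t)\to R(t-s)\ \text{ in probability},\qquad R(\tau)=\int(1-e^{-(a+m)\tau})\,d\lambda,
\]
and $R(0+)=0$.

The particles without a ring keep their relative order, so each of them moves by at most $NR\N(s,t)$ places. Those among the first $n$ positions form an initial segment of this order, whose length changes by at most $NR\N(s,t)$. With $d_{BL}$ the bounded Lipschitz metric, it follows that
\[
d_{BL}(\mu\N_s,\mu\N_t)\le3R\N(s,t),\qquad \sup_y\|U\N(y,t)-U\N(y,s)\|\le2R\N(s,t).
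\]
All the $\mu\N_t$ lie in one weakly compact set, and $R\N$ is monotone in the interval. Hence the processes are tight, and their limits are continuous.

Take a subsequence which converges in law. By Skorokhod's representation we may suppose that $\mu\N_t\to\mu_t$ almost surely, locally uniformly in $t$. The clocks will serve only to estimate the law of $\mu\N$. Clearly $\mu_t\in\M$. Total variation is weakly lower semicontinuous, so almost surely $\Delta(\mu_s,\mu_t)\le2R(t-s)$, first for rational $s<t$ and then for all. As $\|U(y,t)-U(y',t)\|=|y-y'|$, the function $U$ is continuous.

To control $A$, fix $\eps\in(0,1)$ and choose $0<\tau\le\eps$ with $R(2\tau)<\eps$. With probability tending to one, $R\N(t-\tau,t)\le\eps$ for all $t\in[\eps,1/\eps]$. Let $I_i(t)=0$ if particle $i$ has a ring in $(t-\tau,t]$ and the last such ring is from its first clock. Let $I_i(t)=1$ otherwise. If $I_i(t)=0$, then every particle ahead of $i$ has jumped in this interval. So, on the above event,
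\begin{equation}\label{e:I}
\one\{Y\N_i(t)>\eps\}\le I_i(t),\qquad \eps\le t\le1/\eps .
\end{equation}
The $I_i(t)$ are independent in $i$, with mean $\beta(w_i)$, where
\[
\beta=1-\int_0^\tau a\,e^{-(a+m)s}\,ds,\qquad a\beta\le\frac1\tau+m .
\]
The function $\beta$ is continuous. The law of large numbers for $N^{-1}\sum_i\varphi(w_i)I_i(t)$, with $\varphi\ge0$ bounded and continuous, gives $\lambda-U(\eps,t)\le\beta\lambda$ almost surely. By continuity this holds for all $t\in[\eps,1/\eps]$ at once. Thus
\begin{equation}\label{e:A}
A(y,t)\le(\tau^{-1}+m)\lambda,\qquad y\ge\eps,\quad \eps\le t\le1/\eps .
\end{equation}
The restriction of $A$ to $\{a\le M\}$ is continuous because $U$ is, and \eqref{e:A} makes the rest uniformly small for large $M$. This proves (S1), and hence \eqref{e:cont}.

\subsection{The limit equation.}

Let $\varphi$ be continuous with $|\varphi|\le1$. We claim that, in probability,
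\begin{equation}\label{e:flux}
\int_\eps^{1/\eps}\sup_{\eps\le y<1}\bigl|F^{\pm(N)}(\varphi,y,t)-F^\pm(\varphi,y,t)\bigr|\,dt\to0 .
\end{equation}
Let $\chi=\min\{1,(M+1-a-m)_+\}$. For $\varphi\chi$ in place of $\varphi$, the claim follows from Lemma~\ref{l:unif} and bounded convergence. On the event \eqref{e:I}, the contribution of $\varphi(1-\chi)$ to $F^{\pm(N)}$ is bounded, for all $y\ge\eps$, by
\[
\frac1N\sum_i(1-\chi(w_i))\bigl(m(w_i)+a(w_i)I_i(t)\bigr).
\]
The mean of this sum is at most $\int(1-\chi)(2m+\tau^{-1})\,d\lambda\N$. By \eqref{e:init} this tends to $0$ as $N\to\infty$ and then $M\to\infty$. The contribution to $F^\pm$ is small by \eqref{e:A}. This proves \eqref{e:flux}.

Let $\varphi_n(t)$ be the value of $\varphi$ at the type of the particle in position $n$. A forward jump over the gap between $n$ and $n+1$ pushes the particle at $n$ out of the first $n$ places. A backward jump over it pulls in the particle at $n+1$. So for $1\le n<N$,
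\begin{multline}\label{e:Dynkin}
U\N(\varphi,\tfrac nN,t)-U\N(\varphi,\tfrac nN,s)=\mathcal N_n(t)-\mathcal N_n(s)\\
+\int_s^t\Bigl(F\N(\varphi,\tfrac nN,r)-b^{+(N)}(\tfrac nN,r)\,\varphi_n(r)+b^{-(N)}(\tfrac nN,r)\,\varphi_{n+1}(r)\Bigr)dr,
\end{multline}
where $\mathcal N_n$ is a martingale, which we start from $0$ at time $\eps$. Its jumps are at most $2/N$, and its predictable quadratic variation is at most $4N^{-1}\int(b^{+(N)}+b^{-(N)})\,dr$. By \eqref{e:A} and \eqref{e:flux}, with probability tending to one this is at most $C/N$ up to time $1/\eps$, for all $n\ge\eps N$.

A martingale starting from $0$ with jumps bounded by $c$ satisfies \cite[Lemma 2.1]{vdG}
\[
\Prb\bigl[\,|\mathcal N(t)|\ge x\text{ and }\langle\mathcal N\rangle(t)\le V\text{ for some }t\,\bigr]\le2\exp\Bigl(-\frac{x^2}{2(V+cx)}\Bigr).
\]
A union bound over $n$ gives
\begin{equation}\label{e:mart}
\max_{\eps N\le n<N}\ \sup_{\eps\le t\le1/\eps}|\mathcal N_n(t)|\to0\quad\text{in probability}.
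\end{equation}
Pass to a further subsequence on which \eqref{e:flux} and \eqref{e:mart} hold almost surely, for all rational $\eps$ and all $\varphi$ in a countable measure-determining family containing $1$. The rest of the argument concerns a fixed sample.

The primitives in $y$ of $\varphi_{\lceil Ny\rceil}(t)$ converge to $U(\varphi,y,t)$. Hence $\varphi_{\lceil Ny\rceil}(t)$ and $\varphi_{\lceil Ny\rceil+1}(t)$ both converge to $\partial_yU(\varphi,y,t)$, weakly$^*$ in $L^\infty$ on compact subsets of $D$. By \eqref{e:flux} and right continuity, the fluxes at $\lceil Ny\rceil/N$ converge strongly in $L^1_{\rm loc}(D)$. Putting $n=\lceil Ny\rceil$ in \eqref{e:Dynkin}, we obtain \eqref{e:PDE} in the sense of distributions.

For each test function on $D$, this is an identity between finite signed measures on $\W$. It therefore extends to all bounded Borel $\varphi$. It shows that $\partial_tU(\varphi)$ is locally bounded, and (S2) follows.

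\subsection{The mixing condition.}

Suppose that $v(y-,t_0)<0<v(y,t_0)$. We average \eqref{e:Dynkin} over the positions near $Ny$, with weights chosen to cancel the unknown values $\varphi_n$.

For $j\in\mathbb Z$, let $c_j^\pm(t)=b^\pm(y,t)$ if $j\ge0$, and $c_j^\pm(t)=b^\pm(y-,t)$ if $j<0$. At time $t_0$, the ratios $r_+=c_0^-/c_0^+$ and $r_-=c_{-1}^+/c_{-1}^-$ lie in $[0,1)$. Define a probability distribution on $\mathbb Z$ by
\[
\pi_j=\frac{C\,r_+^{\,j}}{c_0^+(t_0)},\qquad \pi_{-1-j}=\frac{C\,r_-^{\,j}}{c_{-1}^-(t_0)},\qquad j\ge0,
\]
where $C$ normalizes and $0^0=1$. Then
\begin{equation}\label{e:balance}
\pi_j\,c_j^+(t_0)=\pi_{j-1}\,c_{j-1}^-(t_0),\qquad j\in\mathbb Z .
\end{equation}

Let $n_j=\lceil Ny\rceil+j$. Note that $n_j/N\ge y$ exactly when $j\ge0$. By \eqref{e:flux}, $b^{\pm(N)}(n_j/N,\cdot)\to c_j^\pm$ in $L^1_{\rm loc}(0,\infty)$, and the corresponding statement holds for $F\N(\varphi)$.

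Multiply \eqref{e:Dynkin} at $n_j$ by $\pi_j$, and sum over $|j|\le J$. If the coefficients $b^{\pm(N)}$ are replaced by $c_j^\pm(t_0)$, then by \eqref{e:balance} all the terms containing the $\varphi_n$ cancel, except two end terms of size $O(\pi_{-J}+\pi_J)$. Let $N\to\infty$ and then $J\to\infty$. With $\theta=\sum_{j\ge0}\pi_j$ we get
\[
\Bigl|U(\varphi,y,t)-U(\varphi,y,s)-\int_s^tF_\theta(\varphi,y,r)\,dr\Bigr|
\le\int_s^t\sum_\pm\max_j|c_j^\pm(r)-c_j^\pm(t_0)|\,dr .
\]
By \eqref{e:cont}, $\partial_tU(\varphi,y,t_0)=F_\theta(\varphi,y,t_0)$. The choice $\varphi=1$ shows that $v_\theta(y,t_0)=0$.

For fixed $y$, the set of such times $t_0$ is open, and on it $F_{\theta(t_0)}(y,t_0)$ is continuous in total variation. Integration in time turns the result into an identity between measures, so it holds for every bounded Borel $\varphi$. This is (S3).

\begin{prf}[Completion of the proofs of Theorems~\ref{t:HDL} and \ref{t:PDE}]
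Every limit of $\mu\N$ is almost surely a solution with initial value $\mu_0$. By Section~\ref{s:3} there is at most one, and Theorem~\ref{t:HDL} follows.

For existence, let $\mu_0\in\M$ be arbitrary. Draw independent points from $\mu_0$, and rank the first $N$ by their second coordinates. By the strong law and the Glivenko--Cantelli theorem, these configurations almost surely satisfy \eqref{e:init}. Any limit of the processes started from them is a solution.
\end{prf}

\section{Limit distribution of the search cost.}\label{s:5}

\subsection{Non-stationary case.}

Let $C_N(t)$ be the position, before its jump, of the first particle requested after time $t$. Put $C_N(t)=0$ if there is none. The total request rate of a particle is $r(w,x)=a(w)+k_w(x,1)$.

\begin{prp}\label{p:cost}
In addition to the assumptions of Theorem~\ref{t:HDL}, suppose that $\int a\,d\lambda\N\to\int a\,d\lambda<\infty$ and that $\int r\,d\mu_t>0$. Then for $0\le x\le1$,
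\begin{equation}\label{e:cost}
\lim_{N\to\infty}\Prb\Bigl[\frac1NC_N(t)>x\Bigr]=\frac{\displaystyle\int_{\W\times(x,1]}r\,d\mu_t}{\displaystyle\int_{\W\times[0,1]}r\,d\mu_t}\,.
\end{equation}
\DDD
\end{prp}

\begin{prf}
Given the configuration at time $t$, the probability is the same ratio with $\mu\N_t$ in place of $\mu_t$, provided that its denominator is positive. The function $a+m$ is uniformly integrable under $\lambda\N$. After truncation, Lemma~\ref{l:unif} shows that the numerator and the denominator converge in probability. The ratio is bounded, so its mean converges.
\end{prf}

\subsection{Stationary case.}

We can let $t$ tend to infinity in two cases.
\begin{itemize}
\item[(a)] $\alpha_0>8\sup g$. This includes Examples 1 and 3 when the types are restricted to $[c,\infty)$ with $c>0$.
\item[(b)] $\W=\{w_+,w_-\}$ with $w_+>w_->0$, and $\rho=\lambda(\{w_+\})\in(0,1)$. The rule is \eqref{e:sigma} with $\sigma$ non-decreasing and {\it strictly forward}, by which we mean that $\sigma(1)<1$ and $\sigma(x+)<x$ for $0<x<1$.
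\end{itemize}
Case (b) includes MTF and the three particular rules of Example 4, with $c<1$ in the last. In this case put
\[
\psi(y)=\sup\{x:\sigma(x)\le y\},\qquad \Gamma(q)=\frac{w_+q}{w_+q+w_-(1-q)},\qquad u[y,x]=\frac{u(x)-u(y)}{x-y}.
\]
The function $\psi$ is non-decreasing and right continuous, it equals $1$ on $[\sigma(1),1]$, and $\psi(y-)>y$ for $0<y<1$. In particular, $\psi(y)-y$ is bounded away from $0$ on compact subsets of $(0,1)$. On $[0,1]$, the function $\Gamma$ is Lipschitz and strictly increasing, with $\Gamma(q)\ge q$.

\begin{thm}\label{t:stat}
Assume {\rm(K1)}, {\rm(K2)}, $\lambda\N\to\lambda$, $\int m\,d\lambda\N\to\int m\,d\lambda<\infty$, and {\rm(a)} or {\rm(b)}. There is exactly one time independent solution $\mu_\infty$. For arbitrary initial laws and any $t_N\to\infty$, we have $\mu\N_{t_N}\to\mu_\infty$ in probability. In particular, the empirical distribution converges to $\mu_\infty$ under any stationary laws $\Prb_\infty$.

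In case {\rm(b)}, $u(y)=\mu_\infty(\{w_+\}\times[0,y])$ is the only Lipschitz function with $0\le u'\le1$ such that
\begin{equation}\label{e:statio}
u'(y)=\Gamma\bigl(u[y,\psi(y)]\bigr)\ \text{ a.e.},\qquad u(0)=0,\quad u(1)=\rho,
\end{equation}
and
\begin{equation}\label{e:statcost}
\lim_{N\to\infty}\Prb_\infty\Bigl[\frac1NC_N>x\Bigr]=\frac{w_-(1-x)+(w_+-w_-)(\rho-u(x))}{w_+\rho+w_-(1-\rho)}\,.
\end{equation}
\DDD
\end{thm}

\begin{prf}
In both cases $g$ is bounded, so by Theorem~\ref{t:PDE} the solutions define a semigroup $S_t$ of continuous maps of $(\M,\Delta)$. We first show that the diameter of $S_t\M$ tends to $0$. In case (a) this is part of Theorem~\ref{t:PDE}.

In case (b), write $u(y,t)=U(\{w_+\},y,t)$. Then
\begin{equation}\label{e:twoflux}
\begin{aligned}
F(\{w_+\},y)&=w_+\bigl(u(\psi(y))-u(y)\bigr),\\
v(y)&=w_-(\psi(y)-y)+(w_+-w_-)\bigl(u(\psi(y))-u(y)\bigr).
\end{aligned}
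\end{equation}
Let $h=u-\tilde u$ be the difference of two solutions, and let $X$ be a characteristic of the second, as in Section~\ref{s:3}. Since $0<\dot X\le w_+$, the curve spends no time at the discontinuities of $\psi$. Lemma~\ref{l:curve} and \eqref{e:twoflux} give
\begin{equation}\label{e:two}
\frac d{ds}h(X,s)=c(s)\bigl(h(\psi(X),s)-h(X,s)\bigr)\ \text{ a.e.},\qquad w_-\le c(s)\le w_+ .
\end{equation}

Fix $\eps\in(0,1/2)$, and let $\delta>0$ be a lower bound for $\psi(y)-y$ on $[\eps,1-\eps]$. Take $\ell$ so large that
\[
\gamma=\tfrac12e^{-\ell}\bigl(w_-(e^{\ell\delta}-1)-w_+\ell\bigr)>0,
\]
and put $\Phi(y,t)=\eps+e^{-\gamma t}(2-e^{\ell(y-1)})$. We claim that $|h|<\Phi$ everywhere. This is true at $t=0$, and it is true for $y\notin(\eps,1-\eps)$, where $|h|\le\eps$.

Otherwise there is a first time $t$ at which equality holds, at some $y\in(\eps,1-\eps)$. As \eqref{e:two} is linear, we may suppose that $h(y,t)>0$. Along a characteristic ending at $(y,t)$, the function $H(s)=(\Phi-h)(X(s),s)$ is positive for $s<t$. For almost every such $s$ near $t$,
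\[
H'\ge-cH+e^{-\gamma s}\Bigl(-2\gamma+e^{\ell(X-1)}\bigl(w_-(e^{\ell\delta}-1)-w_+\ell\bigr)\Bigr)\ge-w_+H .
\]
Hence $H(t)>0$, a contradiction. So $|h|\le\eps+2e^{-\gamma t}$ for any two solutions, and the diameter tends to $0$.

The sets $S_t\M$ decrease, so their closures shrink to one point $\mu_\infty$. By continuity it is fixed by every $S_t$, and it is the only such point.

Every sequence of initial configurations has a subsequence satisfying \eqref{e:init}. Theorem~\ref{t:HDL} therefore gives, for each $T$,
\[
\lims_{N\to\infty}\ \max_{X\N(0)}\Ex\bigl[d_{BL}(\mu\N_T,\mu_\infty)\bigr]\le\sup_{\mu\in\M}d_{BL}(S_T\mu,\mu_\infty).
\]
Apply the Markov property at time $t_N-T$, and let $T\to\infty$. This proves the convergence.

In case (b), (S3) is void, and by \eqref{e:twoflux} the time independent solutions are exactly those of \eqref{e:statio}. The proof of Proposition~\ref{p:cost} gives \eqref{e:statcost}.
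\end{prf}

In case (a), the same proof gives \eqref{e:cost} in the stationary state, with $\mu_\infty$ in place of $\mu_t$, under the additional assumptions of Proposition~\ref{p:cost}.

\subsection{Comparison between rules.}

\begin{thm}\label{t:compare}
Consider two rules $\sigma\ge\tilde\sigma$ as in {\rm(b)}, with the same $w_\pm$ and $\rho$. Their stationary search costs $C_N$ and $\tilde C_N$ satisfy
\[
\lim_{N\to\infty}\Prb_\infty\Bigl[\frac1NC_N>x\Bigr]\le\lim_{N\to\infty}\Prb_\infty\Bigl[\frac1N\tilde C_N>x\Bigr],\qquad0\le x\le1 .
\]
In particular, MTF has the largest limiting cost among these rules.\DDD
\end{thm}

\begin{prf}
We first show that the solution $u$ of \eqref{e:statio} is concave. The function $q(y)=u[y,\psi(y)]$ is right continuous, so the right derivative of $u$ is $\Gamma(q(y))$ at every $y\in(0,1)$. On $(\sigma(1),1)$ we have
\[
q'=\frac{q-\Gamma(q)}{1-y}\le0 .
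\]
Hence the smallest $y_1$ such that $u$ is concave on $[y_1,1]$ is less than $1$. Suppose that $y_1>0$, and choose $y_0\in(0,y_1)$ with $\psi(y_0)>y_1$.

Let $\hat u$ be the concave function which equals $u$ on $[y_1,1]$ and has slope $\Gamma(q(y_1))$ on $[0,y_1]$. Put $h=u-\hat u$. For $y_0\le y\le y_1<x$,
\begin{equation}\label{e:chord}
u[y,x]=\hat u[y,x]-\frac{h(y)}{x-y}.
\end{equation}
By concavity, $\hat u[y,\psi(y)]\ge\hat u[y_1,\psi(y_1)]=q(y_1)$. So $h'=\Gamma(q(y))-\Gamma(q(y_1))\ge-Ch_+$ almost everywhere on $[y_0,y_1]$. As $h(y_1)=0$, Gronwall's inequality gives $h\le0$ there.

By \eqref{e:chord}, $u[y,x]$ is therefore non-increasing in $x>y_1$. For $y_0\le y<y'\le y_1$ it follows that
\[
q(y')-q(y)\le u[y',\psi(y)]-u[y,\psi(y)]=\frac{y'-y}{\psi(y)-y'}\bigl(q(y)-u[y,y']\bigr).
\]
Thus $q(y)-C'y$ is non-increasing for some constant $C'$. Moreover $u[y,y']\to\Gamma(q(y))\ge q(y)$ as $y'\downarrow y$, so $q'\le0$ almost everywhere. These two facts make $q$ non-increasing on $[y_0,y_1]$. Then $u$ is concave on $[y_0,1]$, a contradiction. So $y_1=0$.

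Now let $u$ and $\tilde u$ belong to the two rules, and note that $\psi\le\tilde\psi$. By \eqref{e:statcost} we have to show that $\tilde u\le u$. Suppose that $\tilde u-u$ has a positive maximum, and let $y_*\in(0,1)$ be the largest point where it is attained. Since $\psi(y_*-)>y_*$, for all $y<y_*$ close to $y_*$ the value of $\tilde u-u$ at $\psi(y)$ is strictly smaller than at $y$. For such $y$, concavity of $\tilde u$ gives
\[
u[y,\psi(y)]>\tilde u[y,\psi(y)]\ge\tilde u[y,\tilde\psi(y)].
\]
By \eqref{e:statio}, $\tilde u-u$ is strictly decreasing just to the left of $y_*$. This is impossible at a maximum.
\end{prf}

\section{Case of heavy-tailed jump rates.}\label{s:6}

The main example of \cite{HH3} is the Pareto distribution, $\lambda((M,\infty))=(c/M)^b$ for $M\ge c$. Theorem~\ref{t:HDL} allows every $b>0$ for MTF, and every $b>1$ for Example 3 and for rules satisfying (U2). We now show that some such restriction on the rule is unavoidable.

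\begin{thm}\label{t:sharp}
Let $\lambda$ be a probability measure on $\W=[0,\infty)$ with finite mean, such that
\begin{equation}\label{e:fail}
\int_1^\infty\log\frac1{\lambda((M,\infty))}\,\frac{dM}{M^2}<\infty .
\end{equation}
There are $w_*\ge0$ and a map $\sigma$ with $\sigma(x)\le x$ such that the rule
\[
a=0,\qquad K_w(x,\cdot)=(w-w_*)_+\,\delta_{\sigma(x)}
\]
satisfies {\rm(K1)} and {\rm(K2)} with $g(w)=5(1+w)$, and has the following property. Along a sequence of $N$ there are two initial configurations which differ by the exchange of two neighbours and satisfy \eqref{e:init} with the same $\mu_0\in\M$. From the first, no particle ever moves. From the second, $\mu\N_t$ does not converge to $\mu_0$ in probability, for any sufficiently large fixed $t$.\DDD
\end{thm}

\begin{prf}
We arrange groups of particles so that each group sets off another one of twice its size.

Let $Q(s)=\inf\{M\ge0:\lambda((M,\infty))\le s\}$, which is unbounded by \eqref{e:fail}. Put $w_*=Q(1/2)$, and choose $j_0\ge5$ with $Q(2^{-j_0})\ge2w_*+1$. For $j\ge j_0$ put $\gamma_j=Q(2^{-j})-w_*\ge Q(2^{-j})/2$. The inequality $Q(s)\le M$ is equivalent to $\lambda((M,\infty))\le s$, so \eqref{e:fail} gives
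\begin{equation}\label{e:sum}
\sum_{j\ge j_0}\frac1{\gamma_j}\le2\int_1^\infty\#\{j\ge j_0:Q(2^{-j})\le M\}\,\frac{dM}{M^2}<\infty .
\end{equation}

{\it The rule.} Put
\[
\eps_j=2^{-j-1},\qquad z_j=1-8\eps_j,\qquad c_j=1-6\eps_j,\qquad Z_j=(c_j,z_{j+1}).
\]
Let $\sigma=z_{j-1}$ on $Z_j$ for $j\ge j_0$, and $\sigma(x)=x$ elsewhere. For each $z$, the set $\{\sigma\le z\}$ is the union of $[0,z]$ and at most two of the $Z_j$. This gives (K2), and (K1) is clear.

{\it The configurations.} Let $N=2^L$ with $L>j_0$, and $w_i=Q(i/N)$. Then $\lambda\N\to\lambda$, and the means converge. Particles with $i\ge N/2$ are never requested, and we call them inert. For $j_0\le j<L$, group $j$ consists of the $n_j=N\eps_j$ particles with $2^{-j-1}N\le i<2^{-j}N$. Their request rates are at least $\gamma_j$.

Place group $j$ at the positions in $(Nc_j-n_j,Nc_j]$. Fill the remaining positions beyond $N/2$ with inert particles, and put all other particles in the front half. Along a subsequence, \eqref{e:init} holds. All the $Z_j$ contain only inert particles, so nothing ever moves.

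For the second configuration, exchange the only particle of group $L-1$ with its neighbour behind. This puts it in $Z_{L-1}$.

{\it The evolution.} We claim that the only particles which jump from $Z_j$ are those of group $j$, each at most once. A particle with scaled position in $[z_j,z_{j+1})$ is shifted only by jumps from $Z_j$ and $Z_{j+1}$, and always towards the back. As long as the claim holds, there are at most $3n_j/2$ such jumps. The intervals $[z_j,c_j]$ and $Z_j$ both have length $2\eps_j$. Hence a particle which lands at $z_j$ cannot reach $Z_j$, and a particle of group $j$ cannot be pushed beyond $Z_j$. (The particle of group $L-1$ is not shifted before it jumps.) The claim follows by induction on the number of jumps.

Let $J_j(t)$ be the number of jumps from $Z_j$ up to time $t$. Each jump from $Z_j$ or $Z_{j+1}$ pushes one particle past $c_j$. So for $j<L-1$, the number of particles of group $j$ in $Z_j$ is
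\[
\min\{n_j,\ J_j+J_{j+1}\}-J_j=\min\{n_j-J_j,\ J_{j+1}\}.
\]
Let $\tau_j$ be the first time at which $J_j\ge n_j/2$. After $\tau_{j+1}$ and before $\tau_j$, the last display is at least $n_j/4$, so $J_j$ increases at rate at least $\gamma_jn_j/4$. Therefore $\Ex[(\tau_j-\tau_{j+1})_+]\le2/\gamma_j$. Also $\Ex[\tau_{L-1}]\le1/\gamma_{L-1}$. By \eqref{e:sum} and Markov's inequality there is a $t_*$, independent of $N$, with $\Prb[\tau_{j_0}\le t_*]\ge1/2$.

From time $\tau_{j_0}$ on,
\[
\mu\N_t\bigl([2w_*+1,\infty)\times[z_{j_0-1},z_{j_0-1}+\eps_{j_0}]\bigr)\ge\eps_{j_0}/2 .
\]
This closed set lies in $(w_*,\infty)\times(1/2,z_{j_0})$, which is null for $\mu_0$. So $\mu\N_t$ does not converge to $\mu_0$ for any $t\ge t_*$.
\end{prf}

Together, Theorems~\ref{t:HDL} and \ref{t:sharp} give an exact criterion. Let $\lambda$ on $[0,\infty)$ have a finite moment of some order $p>1$, and consider the rules satisfying (K1) and (K2) with $g(w)=C(1+w)$ for some constant $C$. A hydrodynamic limit determined by $\mu_0$ exists for all these rules and all initial configurations satisfying \eqref{e:init} if and only if the integral in \eqref{e:fail} diverges. It diverges for exponential tails and for tails $\exp(-M/\log M)$. It converges for tails $\exp(-M/(\log M)^2)$ and for every Pareto distribution.

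The map $\sigma$ in Theorem~\ref{t:sharp} is not monotone. We do not know whether the limit can fail for Pareto rates under a monotone rule such as $\sigma(x)=x/2$. Nor do we know whether case (b) of Theorem~\ref{t:stat}, or Theorem~\ref{t:compare}, extends to more than two levels of popularity.

\end{document}
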